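# One-Way State Generators Can Exist When All Efficiently Generatable Pure States Are Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiroka and Hsieh showed that one-way state generators (OWSGs) with pure outputs exist if and only if some efficiently generatable pure states are hard to learn on average. Their learner is proper: it must return an input to the given generator. We ask whether this cryptography can survive an efficient learner that may return any circuit for the state.

We construct a unitary oracle relative to which it does. A single quantum polynomial-time algorithm improperly learns every efficiently generatable pure state, in the worst case. Yet there is an OWSG with pure outputs that is exponentially secure, even against quantum advice. The learner also handles mixed states, up to indistinguishability by all tests of any prescribed polynomial size.

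Relative to this oracle, one-time signatures and perfectly binding commitments with classical messages exist. Pseudorandom states of superlogarithmic length, private-key quantum money, and stateless many-time signatures do not. Hence none of these three has a fully black-box construction from OWSGs. All algorithms may use the controlled, inverse, conjugate and transposed oracle.

## 1 Introduction

Since the early days of learning theory, cryptography has been the main source of evidence that efficient programs are hard to learn [Val84]. Classically, this evidence does not depend on how the learner represents its answer. One-way functions (OWFs) yield pseudorandom functions [HILL99, GGM86]. These yield samplable distributions for which no efficient learner can find any accurate sampler [KMR+94]. In fact, OWFs are equivalent to the average-case hardness of both proper and improper distribution learning [HN23, HHM25].

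Hiroka and Hsieh [HH24] studied the corresponding problem for quantum states. A learner receives a generator $\mathcal C$ and copies of its output $\psi_x$, and must find $x'$ with $\psi_{x'}$ close to $\psi_x$. For pure states, they proved that a $\mathbf{PP}$ oracle suffices and that average-case hardness is equivalent to OWSGs with pure outputs. They remarked that their argument does not extend to improper learners, which may output any circuit preparing the state [HH24, Remark 5.2]. For such learners, hardness is known from pseudorandom state generators (PRSGs).

A proper learner finds a way to reproduce the state, and it also expresses that way as a key. The equivalence does not say which of these two tasks must be hard. This leads to our question.

> *Can OWSGs exist even if one efficient algorithm finds a preparation circuit for every efficiently generatable pure state?*

### 1.1 Our Results

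We answer the question affirmatively, relative to a unitary oracle $\mathcal O$.

| Learning task relative to $\mathcal O$ | Complexity |
|---|---|
| Pure states, improper, worst case | Polynomial time (Corollary 5.2) |
| Mixed states, improper, worst case, against bounded tests | Polynomial time (Theorem 5.1) |
| Pure states, proper, average case | Exponentially hard (Theorem 6.1) |

1. In Section 5, we give the learner. It applies to all generators, including those that call the oracle gates used by the learner itself.

2. In Section 6.1, we construct an OWSG with pure outputs relative to $\mathcal O$. Thus the equivalence of [HH24] has no extension to improper learning that relativizes to unitary oracles, even if only worst-case hardness is sought.

3. In Section 6.2, we deduce the cryptographic separations stated in the abstract. To our knowledge, $\mathcal O$ is the first oracle with OWSGs but without PRSGs or quantum money.

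4. Our OWSG has classical outputs. In Section 6.3, we show without oracles that a classical hard problem is unavoidable: every improperly learnable pure OWSG yields an efficiently verifiable one-way puzzle.

The key generation of our OWSG is quantum, as the definitions of OWSGs and average-case hardness in [HH24] allow. We do not settle the case of uniformly random keys.

### 1.2 Technical Overview

***The hard problem.*** Let $f$ be a random length-preserving function and let $S$ be its graph. A gate $R$ prepares the uniform superposition over pairs $(y,f(y))$, and a gate $V$ tests membership in $S$. Valid pairs are then easy to sample and check, but $f(y)$ is hard to find for a given $y$. Up to signs, this is the oracle of Chen, Wang and Xie [CWX26].

***The obstacle to learning.*** Calls to $R$ can be simulated from copies of one fixed state. If generators used only $R$, a helper gate independent of $f$ could compare all of them with the unknown state by shadow tomography. But generators also call $V$, and a helper that knows $V$ could reveal $f(y)$. Nor can we replace $V$ by a short list of valid pairs, since a generator can query it on the superposition produced by $R$.

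***Decoys.*** We hide $S$ inside a random set $D\supseteq S$, and let the helper know only $D$. If $D$ is sparse and a circuit is independent of the decoys $D\setminus S$, the circuit hardly queries them, apart from polynomially many heavy points. So $V$ can be replaced by membership in $D\setminus E$ for a short list $E$, which we call a *patch*. The helper searches over keys and patches together.

The learner therefore returns a key that works for a more lenient verifier. It reproduces the state without identifying the true key, which remains hidden among exponentially many decoys.

***Levels.*** Once the helper is part of the oracle, generators can use it to find decoys, and independence fails. We restore it with nested sets $D_1\supseteq D_2\supseteq\cdots\supseteq S$. Every gate that depends on $D_\ell$ acts on more than $s_\ell$ qubits, so circuits of size $s_\ell$ do not depend on which decoys survive to level $\ell$. The sizes $s_\ell$ are polynomially spaced, which keeps the learner efficient. Meanwhile, the sets available to an adversary of size $m$ have density at least $m^{-8}$, which leaves enough decoys to hide the key.

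### 1.3 More on Related Works

**On Quantum Cryptography.** Simulating an oracle from copies of a state and then searching over keys is the method of [CCS25, BCN25, BMM+25, GZ25], and we borrow it. In the resulting worlds, commitments survive but the search breaks OWSGs as well. The nested decoys are what let us keep OWSGs.

The closest work is [CWX26], which separates efficiently verifiable one-way puzzles from pseudodeterministic OWFs using essentially our gates $R$ and $V$. The absence of OWFs does not by itself give a state learner or an attack on PRSGs, since PRSGs can exist even when $\mathbf{BQP}=\mathbf{QMA}$ [Kre21]. A second separation in [CWX26] uses helpers that attackers can reach but honest parties cannot. Our levels serve a similar purpose, as does the layering in Impagliazzo's oracle for Heuristica [Imp11].

**On Classical Learning Theory.** Gray, Hiroka and Hsieh [GHH26] study distribution learning against bounded distinguishers, and show that OWFs rule it out for non-uniform samplers. Theorem 5.1 achieves a quantum version of that goal, with non-uniform generators and tests. Like them, we select a hypothesis by a minimum-distance rule in the style of Yatracos [Yat85].

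**More on Quantum Learning.** The equivalences between cryptography and hardness of learning pure states [HH24, FGSY25], mixed states [CL26] and quantumly samplable distributions [HHM25] concern proper learning. Hardness of improper state learning from pseudorandomness appears in [ZLK+24].

### 1.4 Future Directions

**Treat uniform keys or classical oracles.** Our argument uses both the sparsity of valid keys and a quantum gate that samples them. Can either be removed?

**Learn mixed states in trace distance.** For mixed states, our hypothesis fools only tests of a prescribed size. Can OWSGs coexist with a learner that achieves small trace distance for all efficiently generatable mixed states?

## 2 Preliminaries

### 2.1 Notations

QPT means quantum polynomial time, and $\mathsf{TD}$ is trace distance. We write $\|\cdot\|$ for the Euclidean or operator norm. If two unit vectors are at distance $\eta$, the probability of any measurement event differs between them by at most $\eta$.

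An oracle is a collection of unitary gates, each identified by its width and one of finitely many types. Circuits use oracle gates and a fixed finite universal gate set, which is closed under inverses and contains $X$, $H$, CNOT and Toffoli. Oracle gates may be controlled, inverted, conjugated or transposed. Non-input wires start in $|0\rangle$, and non-output wires are discarded.

The *size* $|C|$ of a circuit is its number of wires plus the total width of its gates. There are $2^{O(s\log s)}$ circuits of size at most $s$, hence at most $2^{s^2}$ for large $s$.

A *generator* $G$ is a circuit with a classical input. Hard-wiring the input $x$ gives a circuit $G_x$ of size at most $2|G|$. A *test* is a circuit with a quantum input and one measured output bit.

### 2.2 Quantum Cryptographic Primitives

All keys below are classical and are sampled by a QPT algorithm $\mathsf{KeyGen}(1^n)$. All honest algorithms and adversaries are QPT, and honest verification succeeds with probability $1-\mathsf{negl}(n)$.

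**Definition 2.1 (OWSGs with pure outputs [MY22, HH24]).** An algorithm $\mathsf{StateGen}$ maps a key $k$ to a pure state $|\psi_k\rangle$. Whenever an adversary computes $k'$ from polynomially many copies of $|\psi_k\rangle$, the expectation of $|\langle\psi_k|\psi_{k'}\rangle|^2$ must be negligible.

We also use the following standard notions.

- A *PRSG* [JLS18] maps a key to a pure state, polynomially many copies of which are indistinguishable from copies of a Haar-random state.
- In *private-key quantum money*, the key is used to mint and verify banknotes, which may be mixed. Given $t$ banknotes, an adversary has negligible probability of producing registers of which more than $t$ are accepted.
- In a *stateless many-time signature scheme*, a fixed key signs $n$-bit messages. After polynomially many signing queries, an adversary has negligible probability of signing a new message.
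- An *efficiently verifiable one-way puzzle* (EV-OWPuzz) [CGG24] samples a classical puzzle with a key, and has an efficient verifier. Given only the puzzle, an adversary has negligible probability of finding an accepted key.

### 2.3 Known Tools

**Lemma 2.2 (Shadow tomography [Aar18]).** Let $0\le A_1,\dots,A_M\le I$ be operators on $w$ qubits, and let $s\ge2$. There is a measurement on $\mathrm{poly}(\log M,w,s)$ copies with the following property. For every state $\tau$, with probability at least $1-2^{-s}$, it estimates all the values $\mathrm{Tr}(A_i\tau)$ to within $1/s$.

**Lemma 2.3 (Reflections from copies [JLS18]).** Let $R=I-2|\phi\rangle\langle\phi|$. Let $Q=I-2\Pi_{\rm sym}$, where $\Pi_{\rm sym}$ projects onto the symmetric subspace of $K+1$ registers. For every unit vector $v$, possibly entangled with other registers,
$$\|Q(v\otimes\phi^{\otimes K})-(Rv)\otimes\phi^{\otimes K}\|\le 2/\sqrt{K+1}.$$
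The same holds for the controlled gates.

*Proof.* The two maps agree on the component of $v$ along $\phi$. On the orthogonal component $v^\perp$, their difference has norm $2\|\Pi_{\rm sym}(v^\perp\otimes\phi^{\otimes K})\|=2\|v^\perp\|/\sqrt{K+1}$. ∎

Since $R$ leaves the copies untouched, the same copies can serve many calls, and the errors add.

## 3 Model of Improper Quantum State Learning

As in [HH24], accuracy and confidence are given by polynomials $\epsilon$ and $\delta$.

**Definition 3.1.** Let $\mathcal C$ be a QPT algorithm that maps $1^n$ and $x\in\{0,1\}^{\mathrm{poly}(n)}$ to a state $\psi_x$. A QPT algorithm *improperly learns* $\mathcal C$ if the following holds for all polynomials $\epsilon,\delta$ and all $n$ and $x$. Given $\mathcal C,1^n,1^{\epsilon(n)},1^{\delta(n)}$ and polynomially many copies of $\psi_x$, it outputs a circuit $h$ whose output state $\sigma_h$ satisfies
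$$\Pr[\mathsf{TD}(\psi_x,\sigma_h)\le1/\epsilon(n)]\ge1-1/\delta(n).$$

A *proper* learner must output a hypothesis of the form $\mathcal C(1^n,x')$. In average-case learning, $x$ is drawn from a QPT-samplable distribution. Relative to an oracle, the generator, sampler, learner and hypothesis all have the same oracle access.

## 4 Construction of the Oracle

Let $s_1$ be a sufficiently large integer constant, and put $s_{\ell+1}=s_\ell^{11}$. Let $\mathcal Z$ be the set of pairs $z=(y,x)$ of nonempty strings of equal length. Choose a uniformly random length-preserving function $f$, and let $S=\{(y,f(y))\}\subseteq\mathcal Z$.

Put $D_0=\mathcal Z$. For $\ell\ge1$, the set $D_\ell\subseteq D_{\ell-1}$ contains $S$, and contains each element of $D_{\ell-1}\setminus S$ independently with probability $s_\ell^{-7}$.

**The description of $\mathcal O$.** There are four types of gates.

- $R_n=I-2|\phi_n\rangle\langle\phi_n|$, where
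$$|\phi_n\rangle=\frac1{\sqrt2}\Big(|0\rangle|0^{2n}\rangle-|1\rangle\otimes 2^{-n/2}\sum_{y\in\{0,1\}^n}|y,f(y)\rangle\Big).$$
- $V_n$ is the membership gate of $S$ on $2n$-bit pairs: $|z,b\rangle\mapsto|z,b\oplus[z\in S]\rangle$.
- $W_\ell$ is the membership gate of $D_\ell$ on pairs of total length at most $s_\ell$. Its queries are padded as $z10\cdots0$, so it acts on $s_\ell+2$ qubits.
- $\mathsf{Sel}_\ell$, for $\ell\ge2$, is the selection gate defined below.

Each of $R_n$ and $V_n$ equals its own inverse, conjugate and transpose.

**Patched circuits.** An *$\ell$-patch* is a set $E\subseteq\mathcal Z$ of at most $2s_\ell^7$ pairs, each of length at most $s_\ell$. For $|C|\le s_\ell$, let $C[\ell,E]$ be $C$ with every $V$ gate replaced by the membership gate of $D_\ell\setminus E$, keeping any control.

Each replacement is implemented exactly, with clean ancillas, by two calls to $W_\ell$ and comparisons with the elements of $E$. This costs size $O(s_\ell^8)$ per gate. Hence $|C[\ell,E]|\le s_\ell^{10}$, and the description of $C[\ell,E]$ is computable from $C$ and $E$ in time $\mathrm{poly}(s_\ell)$.

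**The description of $\mathsf{Sel}_{\ell+1}$.** We define these gates inductively. Write $s=s_\ell$, and let $G$ be a generator of size at most $s/2$.

A *candidate* is a pair $g=(x,E)$, where $x$ is an input to $G$ and $E$ is an $\ell$-patch. Let $\sigma_g$ be the output of $G_x[\ell,E]$.

A *patched test* is a circuit $\theta=T[\ell+1,F]$, where $T$ is a test of size at most $s$ on the output register of $G$, and $F$ is an $(\ell+1)$-patch. There are $2^{\mathrm{poly}(s)}$ candidates and patched tests.

For a state $\rho$ on that register, define
$$a_\theta=\Pr[\theta(\rho)=1],\qquad b_{g,\theta}=\Pr[\theta(\sigma_g)=1].$$
Each of these experiments has no $V$ gate and at most $2s$ gates of type $R$. Simulate the latter by Lemma 2.3, using
$$\chi=\bigotimes_{n:\,2n+1\le s}|\phi_n\rangle\langle\phi_n|^{\otimes K},\qquad K=16s^4.$$
The total error is at most $2s\cdot2/\sqrt K=1/s$. The simulated experiments thus have acceptance operators $A_\theta$ and $B_{g,\theta}$ such that, for every $\rho$,
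$$|\mathrm{Tr}(A_\theta(\rho\otimes\chi))-a_\theta|\le\frac1s,\qquad |\mathrm{Tr}(B_{g,\theta}(\rho\otimes\chi))-b_{g,\theta}|\le\frac1s.\tag{1}$$
These operators involve only fixed gates, gates $W_j$ with $j\le\ell+1$, and earlier selection gates.

Let $\{P_g^G\}_g$ be the following measurement on $t_\ell=\mathrm{poly}(s)$ copies of $\rho\otimes\chi$. Here $\rho$ is padded to $s$ qubits, and $t_\ell$ depends only on $s$.

1. Apply Lemma 2.2 to all the $A_\theta$ and $B_{g,\theta}$, obtaining estimates $\hat a_\theta$ and $\hat b_{g,\theta}$.
2. Output the lexicographically first $g$ that minimizes $\max_\theta|\hat a_\theta-\hat b_{g,\theta}|$.

The gate $\mathsf{Sel}_{\ell+1}$ is a unitary extension of the isometry
$$|G\rangle|v\rangle|0\rangle\longmapsto|G\rangle\sum_g\sqrt{P_g^G}\,|v\rangle|g\rangle,$$
padded to a fixed width that is $\mathrm{poly}(s)$ and larger than $s_{\ell+1}$. We choose the measurement and the extension by a fixed rule from the operators $A_\theta$ and $B_{g,\theta}$. Induction on $\ell$ gives the following fact.

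**Proposition 4.1.** The gates $W_\ell$ and $\mathsf{Sel}_\ell$ act on more than $s_\ell$ qubits. They are determined by finite portions of $D_1,\dots,D_\ell$, with no further dependence on $f$.

## 5 Improper Learning Algorithm Relative to the Oracle

**Theorem 5.1.** There is a QPT algorithm $\mathcal A$ such that the following holds with probability at least $1/2$ over $\mathcal O$.

Let $G$ be any generator, let $x^*$ be any input, let $\rho$ be the output of $G_{x^*}$, and let $r\in\mathbb N$. Given $G$, $1^r$ and $\mathrm{poly}(|G|,r)$ copies of $\rho$, the algorithm $\mathcal A^{\mathcal O}$ outputs a circuit $h=G_x[\ell,E]$. With probability at least $1-2^{-r}$,
$$|\Pr[T(\rho)=1]-\Pr[T(\sigma_h)=1]|\le1/r$$
holds simultaneously for all oracle-aided tests $T$ of size at most $r$.

**Corollary 5.2.** Relative to such an oracle, one QPT algorithm improperly learns every QPT algorithm with pure outputs.

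*Proof.* Write the algorithm as a generator $G$, and let $\rho=|\psi\rangle\langle\psi|$. Consider the test that runs $G_{x^*}$ and performs a swap test between the result and its input. It has size at most $c|G|$ for a constant $c$, and accepts $\sigma$ with probability $(1+\langle\psi|\sigma|\psi\rangle)/2$.

Run $\mathcal A$ with $r\ge\max\{c|G|,2\epsilon(n)^2,\log_2\delta(n)\}$. With probability at least $1-1/\delta(n)$, we obtain $\langle\psi|\sigma_h|\psi\rangle\ge1-2/r$. Then $\mathsf{TD}(\rho,\sigma_h)\le\sqrt{2/r}\le1/\epsilon(n)$. ∎

The proof of Theorem 5.1 rests on the next lemma, which we prove in Section 5.1.

**Lemma 5.3 (Patching).** With probability at least $1/2$ over $\mathcal O$, the following holds for every $\ell$ and every circuit $C$ with no input and size at most $s_\ell$. There is a set $H_\ell(C)\subseteq\mathcal Z\setminus S$ of at most $s_\ell^7$ pairs, each of length at most $s_\ell$, with this property. If $H_\ell(C)\subseteq E\subseteq\mathcal Z\setminus S$, then replacing any subset of the $V$ gates of $C$ by membership in $D_\ell\setminus E$ changes the final state vector by at most $1/s_\ell$.

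*Proof of Theorem 5.1.* Fix an oracle satisfying Lemma 5.3.

**The description of $\mathcal A$.**

1. Take the least $\ell$ with $s:=s_\ell\ge\max\{2|G|,10r\}$.
2. Prepare $t_\ell$ copies of $\chi$. To prepare $|\phi_n\rangle$, apply controlled-$R_n$ to $|-\rangle|0^{2n+1}\rangle$, then clear the control by a CNOT from the first target qubit.
3. Apply $\mathsf{Sel}_{\ell+1}$ to $G$ and $(\rho\otimes\chi)^{\otimes t_\ell}$, and measure the candidate $g=(x,E)$.
4. Output $h=G_x[\ell,E]$.

Either $s=s_1$ or $s\le\max\{2|G|,10r\}^{11}$, so $\mathcal A$ runs in polynomial time.

By (1) and Lemma 2.2, with probability at least $1-2^{-s}$, every $\hat a_\theta$ and $\hat b_{g,\theta}$ is within $2/s$ of $a_\theta$ and $b_{g,\theta}$, respectively. Assume that this happens.

Consider the candidate $g^*=(x^*,H_\ell(G_{x^*}))$. Lemma 5.3 gives $\mathsf{TD}(\rho,\sigma_{g^*})\le1/s$, so $\max_\theta|\hat a_\theta-\hat b_{g^*,\theta}|\le5/s$. The selected candidate $g$ does at least as well. Therefore
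$$|a_\theta-b_{g,\theta}|\le9/s\quad\text{for every patched test }\theta.\tag{2}$$

Now let $T$ be any test of size at most $r$. The composed circuits $T\circ G_{x^*}$ and $T\circ h$ have no input, and have size at most $s+s^{10}\le s_{\ell+1}$. So
$$F=H_{\ell+1}(T\circ G_{x^*})\cup H_{\ell+1}(T\circ h)$$
is an $(\ell+1)$-patch disjoint from $S$. Apply Lemma 5.3 at level $\ell+1$ to both circuits, replacing only the $V$ gates inside $T$. For $\theta=T[\ell+1,F]$, this gives
$$|\Pr[T(\rho)=1]-a_\theta|\le\frac1{s_{\ell+1}},\qquad|\Pr[T(\sigma_h)=1]-b_{g,\theta}|\le\frac1{s_{\ell+1}}.$$
Together with (2), the advantage of $T$ is at most $9/s+2/s^{11}\le10/s\le1/r$. ∎

### 5.1 Proof of the Patching Lemma

*Proof of Lemma 5.3.* Fix $\ell$ and $C$, and write $s=s_\ell$. Condition on $f$ and $D_1,\dots,D_{\ell-1}$. By Proposition 4.1, this determines every gate of $C$. The elements of $D_{\ell-1}\setminus S$ still enter $D_\ell$ independently with probability $s^{-7}$.

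Let $\mu_j(z)$ be the probability that the query register holds $z$ just before the $j$th $V$ gate, in the unmodified run of $C$. Put $\mu(z)=\sum_j\mu_j(z)$, so that $\sum_z\mu(z)\le s$. Define
$$H_\ell(C)=\{z\notin S:\mu(z)>s^{-6}\},\qquad X=\sum_{z\in D_\ell\setminus(S\cup H_\ell(C))}\mu(z).$$
Then $|H_\ell(C)|\le s^7$, and its elements have length at most $s$. Since $e^a-1\le2a$ for $a\in[0,1]$,
$$\mathbb E\,e^{s^6X}\le\prod_{z\notin S\cup H_\ell(C)}\big(1+s^{-7}\cdot2s^6\mu(z)\big)\le e^2.$$
Markov's inequality gives $\Pr[X>2s^{-4}]\le e^{2-2s^2}$. A union bound over all circuits and levels shows that this happens for some $(\ell,C)$ with probability at most
$$\sum_\ell2^{s_\ell^2}e^{2-2s_\ell^2}\le1/2.$$

Suppose that $X\le2s^{-4}$, and let $E$ be as in the statement. The sets $S$ and $D_\ell\setminus E$ differ only inside $B=D_\ell\setminus(S\cup H_\ell(C))$. We use the hybrid argument of [BBBV97], telescoping along the unmodified run. With Cauchy–Schwarz, it bounds the change in the final vector by
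$$\sum_j2\Big(\sum_{z\in B}\mu_j(z)\Big)^{1/2}\le2\sqrt{sX}\le2\sqrt2\,s^{-3/2}\le1/s.\qquad∎$$

## 6 Hardness of Proper Learning and Cryptographic Consequences

### 6.1 OWSGs Relative to the Oracle

**Theorem 6.1.** With probability $1$ over $\mathcal O$, the following holds for all sufficiently large $n$. Every circuit of size at most $2^{n/50}$, given a uniform $y\in\{0,1\}^n$, outputs $f(y)$ with probability at most $2^{-n/10}$. The circuit may depend on $\mathcal O$, and may receive quantum advice that depends on $\mathcal O$ but not on $y$.

**Corollary 6.2 (Main separation).** There is a unitary oracle relative to which OWSGs with pure outputs exist, proper learning of pure states is hard on average, and every QPT algorithm with pure outputs is improperly learnable.

*Proof.* Fix an oracle satisfying both Theorems 5.1 and 6.1. Improper learnability is Corollary 5.2.

Let $\mathsf{KeyGen}(1^n)$ measure $R_n|0^{2n+1}\rangle$, obtaining $k=(y,f(y))$ with $y$ uniform. Let $\mathsf{StateGen}$ use $V_n$ to map $(y,x)$ to the basis state $|y\rangle|[(y,x)\in S]\rangle$.

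The state of an honest key is $|y,1\rangle$, and copies of it can be made from $y$. The state of every other key is orthogonal to it. Hence both an OWSG adversary and a proper learner must output $f(y)$ to succeed, and Theorem 6.1 applies. ∎

For Theorem 6.1, we handle advice by playing many instances at once, following [CGLQ20, Liu23]. We need a multi-instance search bound of a standard kind (cf. [YZ21]), which we prove in the required form.

Let $x_1,\dots,x_j$ be independent, each uniform on a finite set of size at least $N$. An *$i$-projector* is an operator $\Pi_{x_i}$, where $(\Pi_x)_x$ is any fixed family of mutually orthogonal projectors. An *$i$-reflection* is an operator $I-2\Pi_{x_i}$ for such a family.

**Lemma 6.3.** Let $B$ be a product of fixed contractions, $i$-projectors and $i$-reflections. Suppose that for each $i\le j$ it contains at least one $i$-projector and at most $q$ $i$-reflections. Then every fixed unit vector $v$ satisfies
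$$\mathbb E\|Bv\|\le\big((2q+1)/\sqrt N\big)^j.$$

*Proof.* Read the factors in the order in which they are applied, and fix $i$. Consider the $i$-reflections that precede the first $i$-projector. Expand the first of them as $I-2\Pi_{x_i}$. In the term with $I$, expand the next one, and so on. This writes $B$ as a linear combination, with total absolute coefficient at most $2q+1$, of products in which the first factor depending on $x_i$ is an $i$-projector.

Doing this for every $i$ gives products $B'$ with that property for all $i$, and total absolute coefficient at most $(2q+1)^j$. It suffices to show $\mathbb E\|B'v\|^2\le N^{-j}$.

Take the index $i$ whose first factor occurs last. Dropping all factors after that one cannot decrease the norm. The vector just before it is independent of $x_i$. By orthogonality, averaging over $x_i$ multiplies its squared norm by at most $1/N$. The remaining prefix has the same form in the other $j-1$ variables, and induction finishes the proof. ∎

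*Proof of Theorem 6.1.* Let $n$ be large, put $m=\lfloor2^{n/50}\rfloor$, and let $L$ be the largest level with $s_L<m$. A circuit of size at most $m$ uses $W_\ell$ and $\mathsf{Sel}_\ell$ only for $\ell\le L$.

***Revealing the decoys.*** A pair outside $S$ belongs to $D_L$ with probability
$$\prod_{\ell\le L}s_\ell^{-7}\ge s_L^{-7.7}\ge m^{-8}\ge2^{-0.16n}.$$
Let $D(y)=\{x:(y,x)\in D_L\}$. By Chernoff and union bounds, except with probability $2^{-n}$, we have $|D(y)|\ge N:=2^{n/2}$ for every $y\in\{0,1\}^n$.

Condition on such $D_1,\dots,D_L$, and on $f$ at all other lengths. This fixes every available gate except $R_n$ and $V_n$. The data belonging to different $y$ are independent. For a given $y$, the observed sets have the same likelihood under every value $f(y)\in D(y)$, and likelihood zero otherwise. So the values $f(y)$ are now independent and uniform on $D(y)$.

***Restricting the challenges.*** For a circuit with unitary $U$, define an operator on its advice register by
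$$M_y=J_y^\dagger U^\dagger P_yUJ_y.$$
Here $J_y$ appends $|y\rangle$ and the ancillas, and $P_y$ projects the output register onto $f(y)$. The best success probability is $\omega_n=\max\|\mathbb E_yM_y\|$, where the maximum is over circuits of size at most $m$.

Put $\kappa=\lceil2^{n/2}\rceil$, and let $Y$ be a uniformly random $\kappa$-element subset of $\{0,1\}^n$. By convexity,
$$\omega_n\le\mathbb E_Y\max\Big\|\frac1\kappa\sum_{y\in Y}M_y\Big\|.$$
Fix $Y$, and condition also on $f$ outside $Y$.

Define $\phi'_n$ like $\phi_n$, but with $0^n$ in place of $f(y)$ for $y\in Y$. Then $\|\phi_n-\phi_n'\|\le\sqrt{\kappa/2^n}$, so the corresponding reflections differ by at most $2\sqrt{\kappa/2^n}$. Let $M_y'$ be $M_y$ with the new reflection in place of $R_n$. We have
$$\|M_y-M'_y\|\le4m\sqrt{\kappa/2^n}.\tag{3}$$
The operator $M'_y$ depends on the remaining randomness only through $V_n$ and $P_y$.

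***Bounding a moment.*** Let $\bar M=\kappa^{-1}\sum_{y\in Y}M'_y\ge0$ and $d=2m^2$. Then $\mathrm{Tr}\,\bar M^d$ is the average of $\mathrm{Tr}(M'_{y_1}\cdots M'_{y_d})$ over $(y_1,\dots,y_d)\in Y^d$. Each product contains at most $q=2md=4m^3$ calls to $V_n$.

Each call is a fixed unitary times $\prod_{y\in Y}(I-2\Pi_{y,f(y)})$. Here $\Pi_{y,x}$ projects onto query $(y,x)$, answer qubit $|-\rangle$, and control value $1$ if there is a control.

Suppose that the tuple has $j$ distinct entries. Fix $f$ at all other points, and apply Lemma 6.3 to each of the at most $2^m$ basis vectors of the advice register. This gives
$$\mathbb E\,|\mathrm{Tr}(M'_{y_1}\cdots M'_{y_d})|\le2^m\beta^j,\qquad\beta=(2q+1)/\sqrt N.$$
When the entries are drawn one at a time, each repeats an earlier one with probability at most $d/\kappa$. So the average of $\beta^j$ is at most $(\beta+d/\kappa)^d$.

Now use $\|\bar M\|^d\le\mathrm{Tr}\,\bar M^d$, sum over the at most $2^{m^2}$ circuits, and apply Jensen's inequality:
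$$\mathbb E\max\|\bar M\|\le2^{(m^2+m)/d}(\beta+d/\kappa)\le2(\beta+d/\kappa).$$
Adding (3) and removing the conditioning, we obtain $\mathbb E\,\omega_n=O(m^32^{-n/4})=O(2^{-0.19n})$. Hence $\Pr[\omega_n>2^{-n/10}]=O(2^{-0.09n})$, and the Borel–Cantelli lemma completes the proof. ∎

### 6.2 Separations between Cryptographic Primitives

**Theorem 6.4.** Relative to the oracle of Corollary 6.2, there exist EV-OWPuzzs, one-time signatures with classical keys and signatures, and non-interactive perfectly binding commitments with classical messages. None of the following exists:

1. PRSGs with $\omega(\log n)$ output qubits;
2. private-key quantum money, even with mixed banknotes;
3. stateless many-time signatures, even with quantum signatures and a secret verification key.

Fully black-box constructions relativize. So none of these three primitives has such a construction from OWSGs, or from any primitive in the first list. Classically, by contrast, one-time signatures yield many-time signatures [Rom90].

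*Proof.* ***Existence.*** The puzzle $y$, with key $f(y)$ and verifier $V_n$, is an EV-OWPuzz by Theorem 6.1. EV-OWPuzzs give one-time signatures with classical keys and signatures in a black-box way [CGG24].

To commit to a bit $b$, sample $(y,f(y))$ and a uniform $u\in\{0,1\}^n$, and send $(y,u,\langle f(y),u\rangle\oplus b)$. To open, reveal $f(y)$, which the receiver checks with $V_n$. Binding is perfect because the accepted key is unique. For hiding, we use the quantum Goldreich–Levin theorem [AC02]. It turns a predictor of $\langle f(y),u\rangle$ with success probability $1/2+\eta$ into an algorithm that finds $f(y)$ with probability $\Omega(\eta^2)$, using the predictor and its inverse. By Theorem 6.1, $\eta$ is negligible.

In the attacks below, we apply Theorem 5.1 with a polynomial $r\ge10$ that bounds the size of the stated test. The test may contain the secret key, since the learner needs only its size. Let $t$ be the number of copies the learner uses.

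***PRSGs.*** Learn $h$ from $t$ copies, then perform a swap test between $\sigma_h$ and one further copy. Use the test from Corollary 5.2. On a generated state, the attack accepts with probability at least $0.9(1-2^{-10})$.

For a Haar-random $w$-qubit state, any estimate obtained by measuring $t$ copies has expected squared overlap at most $(t+1)/(t+2^w)$ [BM99]. So when $w=\omega(\log n)$, the attack accepts with probability $1/2+\mathsf{negl}(n)$.

***Money.*** Let $G$ be the minting circuit, and let the test be verification under the true key. With probability $1-o(1)$ over the key, honest banknotes pass with probability at least $0.9$. When the learner succeeds, $\sigma_h$ then passes with probability at least $0.8$. Prepare $2t+n$ independent copies of $\sigma_h$. By Hoeffding's inequality, more than $t$ of them pass with probability $1-o(1)$.

***Signatures.*** Let $G$ take a signing key, sample a uniform message, and output that message with its signature. Signing queries on $t$ random messages supply the copies. Let the test be verification under the true key. As above, with probability at least $1-2^{-10}-o(1)$, we obtain $h$ whose output passes with probability at least $0.8$.

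The circuit $h=G_x[\ell,E]$ differs from the true generator only inside the signing step, so its message is still uniform. That message was queried before with probability at most $t/2^n$. Running $h$ therefore gives a forgery with constant probability. ∎

### 6.3 Classical Puzzles from Learnable OWSGs

The last statement needs no oracle.

**Proposition 6.5.** If some OWSG with pure outputs has an improperly learnable $\mathsf{StateGen}$, then EV-OWPuzzs exist.

*Proof.* Put $\alpha(k,h)=\langle\psi_k|\sigma_h|\psi_k\rangle$. Given $h$ and copies of $\psi_k$, swap tests estimate it to within $0.01$ with negligible failure probability.

The sampler draws $k$ and runs the learner $n$ times, with accuracy $0.01$ and success probability at least $1/2$. The puzzle is the hypothesis $h$ with the largest estimate, and its key is $k$. Except with negligible probability, $\alpha(k,h)\ge0.97$. The verifier accepts $(h,k')$ if its estimate of $\alpha(k',h)$ is at least $1/2$, so correctness holds.

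Except with negligible probability, an accepted key $k'$ satisfies
$$1.46\le\alpha(k,h)+\alpha(k',h)\le\big\||\psi_k\rangle\langle\psi_k|+|\psi_{k'}\rangle\langle\psi_{k'}|\big\|=1+|\langle\psi_k|\psi_{k'}\rangle|.$$
The puzzle is produced from copies of $\psi_k$ alone. Hence an efficient puzzle solver would break the OWSG. ∎
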